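\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\def\R{{\mathbb R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Rex}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\dom}{{\rm dom}\kern.15em}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\large\bf\sc Convex Minimization with Enlarged Subdifferentials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
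\textbf{Abstract.}
We determine how well a convex function $f$ can be minimized over a convex set
when, as in the extended forward-backward algorithm, one receives elements of
the $\eps$-enlargement of $\partial f$ instead of $\eps$-subgradients.
On every compact convex set of dimension $d$, the best accuracy that can be
guaranteed lies between $\eps\log(d+1)$ and $\eps(\log d+8)$.
The upper bound needs no Lipschitz or qualification condition, and it is reached with
$O(d^3\log(2+V/\eps))$ oracle calls when $f$ varies by at most $V$ on the set.
When the tolerances vanish, the averages of the extended forward-backward algorithm
form a minimizing sequence in finite dimension. In infinite dimension they need not,
and no method using only enlargements can guarantee even one point of finite value.

\medbreak\noindent
\textbf{Keywords:} subdifferential, $\eps$-enlargement, forward-backward algorithm,
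projected subgradient algorithm, inexact oracle, cutting-plane method, John ellipsoid.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:}
90C25, 47H05, 47J25, 68Q25.

\section{Introduction}

Let $\Hcal$ be a real Hilbert space, $f:\Hcal\to\Rex$ a proper lower semicontinuous
convex function and $C$ a closed convex set meeting $\dom f$. Consider the problem
\begin{equation}\label{pb}
\mbox{Find } x\in C \mbox{ such that } f(x)=f^*:=\inf f(C).
\end{equation}
A classical way to treat it is the projected iteration
\begin{equation}\label{proj}
x_1\in C,\qquad x_{n+1}=P_C(x_n-\lambda_n u_n),
\end{equation}
where $\lambda_n>0$ and $u_n$ is an $\eps_n$-subgradient of $f$ at $x_n$: see, e.g.,
Alber-Iusem-Solodov \cite{AIS98} and Kiwiel \cite{Kiw04}.
For Lipschitz $f$ and bounded $C$, a fixed tolerance $\eps_n=\eps$ costs at most
$\eps$ in the limiting accuracy, whatever the dimension.
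Cutting-plane methods behave in the same way
(Nemirovski-Onn-Rothblum \cite{NOR10}, Gladin-Gasnikov-Dvurechensky \cite{GGD25}).

For a maximal monotone operator $T$, the role of the $\eps$-subdifferential is played
by the $\eps$-enlargement $T^\eps$ (Burachik-Iusem-Svaiter \cite{BIS97}).
Lassonde and Nagesseur \cite{LN13} used enlargements to build a forward-backward
algorithm for the extended sum of two such operators.
Applied to (\ref{pb}), their algorithm is the iteration (\ref{proj}) with
\begin{equation}\label{enl}
u_n\in(\partial f)^{\eps_n}(x_n).
\end{equation}
Under suitable hypotheses, which include no qualification condition, they prove that
the weighted averages of the iterates converge weakly to a solution.

Their theorem says nothing about the values of $f$, and the usual estimates are not
available. Indeed, $(\partial f)^\eps$ may be strictly larger than $\partial_\eps f$
(Mart\'{\i}nez-Legaz and Th\'era \cite{MT96}), and the difference cannot be absorbed by
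a change of tolerance. For $f(x)=-\eps\log x$ one has $0\in(\partial f)^\eps(x)$ at
every $x\ge0$, including $x=0$ where $f$ is infinite. This raises the following question:
\ps
{\em How close to $f^*$ can one get, by any method, if the only information on $f$
consists of elements of $(\partial f)^\eps$?}
\ps

The purpose of this paper is to answer it. If $C$ is compact of dimension $d$,
the answer is
\[
\eps\log d+O(\eps),
\]
for every such $C$ and with an absolute constant in the remainder
(Theorem \ref{main}). Thus the loss caused by the enlargement, unbounded at a
prescribed point, becomes bounded when the points are well chosen.
It then depends on the dimension alone.
The algorithm which attains this accuracy makes a number of calls polynomial in $d$
and logarithmic in the variation of $f$.
For $L$-Lipschitz functions on sets of diameter $R$, the answer is
$\eps\log\min\{d,LR/\eps\}+O(\eps)$ (Corollary \ref{lip}).
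For vanishing tolerances, we show that the algorithm of \cite{LN13} is minimizing in
finite dimension but not in general (Theorem \ref{efb}), and that in infinite
dimension no other method is minimizing in general either (Theorem \ref{nomethod}).

Earlier comparisons of the two approximate subdifferentials are pointwise. They
consist of explicit examples \cite{BIS97,BMS06,MT96}, among them the logarithm, and of
lower bounds on the Fenchel-Young gap in terms of the graph of $\partial f$
\cite{BSW22,CM25,Yan26}. Here an upper bound on a gap in values is needed.
The certificates of \cite{NOR10} for monotone operators control the weak (Minty) gap,
which by the above example does not control $f-f^*$.
We know of no previous bound on the accuracy attainable from (\ref{enl}).
Our algorithm borrows the inscribed ellipsoids of Tarasov-Khachiyan-Erlikh
\cite{TKE88}, the shallow cuts of Nemirovski-Yudin \cite{NY83} and the final
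averaging of \cite{NOR10}. The new ingredient is a test which bounds the slope of $f$
in the direction of the unknown minimizer.

\section{Tools}

This section contains a description of $(\partial f)^\eps$ by the values of $f$,
a family of test functions, and two facts on inscribed ellipsoids.

Throughout, $f$ is proper, lower semicontinuous and convex. For $\eps\ge0$,
\begin{align*}
\partial_\eps f(x)&=\{u\in\Hcal: f(x)+\la u,y-x\ra\le f(y)+\eps,\ \forall y\in\Hcal\},\\
(\partial f)^\eps(x)&=\{u\in\Hcal:\la v-u,y-x\ra\ge-\eps,\ \forall (y,v)\in\partial f\}.
\end{align*}
The first set is contained in the second. Hence, for $\eps>0$, the domain
$\D((\partial f)^\eps)$ contains $\dom f$.
The case $\eps=0$, $u=0$ of the next result is the description of Minty solutions by
increase along rays (see \cite{Las13}).

\begin{proposition}\label{log}
Let $\eps\ge0$ and $x,u\in\Hcal$. Then $u\in(\partial f)^\eps(x)$ if and only if
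\begin{equation}\label{key}
f(x+t(y-x))\le f(y)+(1-t)\la u,x-y\ra+\eps\log(1/t),
\quad\forall y\in\Hcal,\ \forall t\in{]0,1]}.
\end{equation}
\end{proposition}

\proof
Replacing $f$ by $f-\la u,\cdot\ra$, we may assume $u=0$.
Let $0\in(\partial f)^\eps(x)$, and let $f_\mu$ be the Moreau envelope of $f$ of index
$\mu>0$. It is of class $C^1$, its gradient $v=\nabla f_\mu(w)$ belongs to
$\partial f(w-\mu v)$, and $f_\mu\to f$ pointwise as $\mu\to0$
(see \cite[Chapter 12]{BC17}). Therefore
\[
\la\nabla f_\mu(w),w-x\ra=\la v,w-\mu v-x\ra+\mu\|v\|^2\ge-\eps,\quad\forall w\in\Hcal.
\]
For $w=x+r(y-x)$ with $r>0$, this reads $\frac{d}{dr}f_\mu(x+r(y-x))\ge-\eps/r$.
Integrating over $[t,1]$ and letting $\mu\to0$ gives (\ref{key}).

Conversely, if (\ref{key}) holds and $(y,v)\in\partial f$, then
\[
(1-t)\la v,x-y\ra\le f(x+t(y-x))-f(y)\le\eps\log(1/t).
\]
Dividing by $1-t$ and letting $t\to1$, we get $\la v,y-x\ra\ge-\eps$.
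\cqfd

Inequalities of the form (\ref{key}) can be added, multiplied by positive numbers and
composed with continuous affine maps. They can also be averaged: if
$u_k\in(\partial f)^{\eps_k}(x_k)$ and $\hat x=\sum\theta_kx_k$ is a convex combination,
the convexity of $f$ gives
\begin{equation}\label{avg}
f(\hat x+t(y-\hat x))\le f(y)+(1-t)\sum_k\theta_k\la u_k,x_k-y\ra
+\log(1/t)\sum_k\theta_k\eps_k .
\end{equation}
For the iteration (\ref{proj}) we set $\sigma_n=\sum_{k=1}^n\lambda_k$ and
$\xb_n=\sigma_n^{-1}\sum_{k=1}^n\lambda_kx_k$. Since $P_C$ is nonexpansive,
\begin{equation}\label{regret}
\|x_{n+1}-y\|^2+2\sum_{k=1}^n\lambda_k\la u_k,x_k-y\ra
\le\|x_1-y\|^2+\sum_{k=1}^n\lambda_k^2\|u_k\|^2,\quad\forall y\in C.
\end{equation}

For $\kappa\ge1$, define a convex, nonincreasing, $\kappa$-Lipschitz function
$h_\kappa:\R\to[0,+\infty[$ by
\[
h_\kappa(r)=\begin{cases}
1+\log\kappa-\kappa r&\mbox{if } r\le1/\kappa,\\
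-\log r&\mbox{if } 1/\kappa\le r\le1,\\
0&\mbox{if } r\ge1.
\end{cases}
\]
Every $(r',v)\in\partial h_\kappa$ satisfies $v\le0$ and $vr'\ge-1$, hence
$v(r'-r)\ge-1$ whenever $r\ge0$. In other words,
\begin{equation}\label{hidden}
0\in(\partial h_\kappa)^1(r),\quad\forall r\ge0.
\end{equation}

Let now $K$ be a convex body (a compact convex set with nonempty interior) in a
Euclidean affine space of dimension $d$. We denote by $E(K)$ the ellipsoid of largest
volume in $K$, by $\nu(K)$ the volume of $E(K)$, by $c(K)$ its center, and by $E'(K)$
its image under the homothety of center $c(K)$ and ratio $1/2$.
John's theorem \cite{Joh48,Bal92} states that if $E(K)$ is the unit ball $B$ of $\R^d$,
there are $m\le d(d+3)/2$ unit vectors $\xi_i$ and numbers $\gamma_i>0$ such that
\begin{equation}\label{john}
\la\xi_i,x\ra\le1\quad\forall x\in K,\qquad
\sum_i\gamma_i\xi_i=0,\qquad
\sum_i\gamma_i\la\xi_i,x\ra\xi_i=x\quad\forall x\in\R^d.
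\end{equation}
Taking the trace gives $\sum\gamma_i=d$.
Part (a) below is a standard consequence. Part (b) is a shallow-cut form of the volume
estimate in \cite{TKE88}. We prove both for completeness.

\begin{proposition}\label{ell}
Let $K$ be a convex body of dimension $d$ and let $c=c(K)$.
\ps\noindent
{\rm (a)} There are $m\le d(d+3)/2$ points $w_1,\dots,w_m\in E'(K)$ whose convex hull
contains $c+(c-x)/(2d)$ for every $x\in K$.
\ps\noindent
{\rm (b)} If $K'\subset K$ is a convex body with $\nu(K')\ge e^{-1/50}\nu(K)$,
then $E'(K)$ lies in the interior of $K'$.
\end{proposition}

\proof
Both statements are affinely invariant, so we assume $E(K)=B$.

(a) Let $w_i=\xi_i/2$. For $x\in K$, the numbers $\alpha_i=\gamma_i(1-\la\xi_i,x\ra)/d$
are nonnegative, and (\ref{john}) gives $\sum\alpha_i=1$ and $\sum\alpha_iw_i=-x/(2d)$.

(b) Write $E(K')=a+(I+S)B$ with $S$ symmetric with eigenvalues $\mu_j>-1$,
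and let $r=(\sum\mu_j^2)^{1/2}$. As $a+(I+S)\xi_i\in K$, we have
\[
\beta_i:=-\la\xi_i,a\ra-\la S\xi_i,\xi_i\ra\ge0,\qquad
\tau:=\sum_i\gamma_i\beta_i=-\sum_j\mu_j\ge0.
\]
The inequality $\mu-\log(1+\mu)\ge\mu^2/(2+2|\mu|)$, valid for $\mu>-1$, yields
\[
\frac1{50}\ge-\log\det(I+S)=\tau+\sum_j\bigl(\mu_j-\log(1+\mu_j)\bigr)
\ge\tau+\frac{r^2}{2+2r}.
\]
Hence $\tau\le0.02$ and $r\le0.23$. For a unit vector $\zeta$, (\ref{john}) and the
Cauchy-Schwarz inequality give
\begin{align*}
\la a,\zeta\ra&=-\sum_i\gamma_i\bigl(\beta_i+\la S\xi_i,\xi_i\ra\bigr)\la\xi_i,\zeta\ra\\
&\le\tau+\Bigl(\sum_i\gamma_i\|S\xi_i\|^2\Bigr)^{1/2}
\Bigl(\sum_i\gamma_i\la\xi_i,\zeta\ra^2\Bigr)^{1/2}=\tau+r.
\end{align*}
Thus $\|a\|\le\tau+r$, and $K'\supset a+(1-r)B\supset(1-2r-\tau)B\supset0.52\,B$.
\cqfd

\section{Minimization with a fixed tolerance}

In this section $\eps>0$ is fixed and $C\subset\Hcal$ is a compact convex set of
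dimension $d\ge1$ which meets $\dom f$.
Interiors, volumes and ellipsoids are taken in the affine hull of $C$.

An {\em $\eps$-oracle} for $f$ is a map $u:C\to\Hcal$ with
$u(x)\in(\partial f)^\eps(x)$ for every $x\in C$.
One exists exactly when $C\subset\D((\partial f)^\eps)$, in particular when $f$ is
finite on $C$. A {\em method} knows $C$ and $\eps$, calls the oracle at points of its
choice, possibly at random, and returns a point of $C$.
As in (\ref{proj})--(\ref{enl}), it has no other access to $f$.

Our algorithm keeps a convex set $Q\subset C$ and a finite list of pairs $(z_j,u_j)$.
Initially $Q=C$ and the list is empty. For $\ell=2,3$ we write
\[
K_\ell=\{x\in Q:\ \la u_j,z_j-x\ra\ge\ell\eps\ \mbox{ for all } j\},
\]
and we put $s=1/(4d+1)$. As long as $K_3\ne\emptyset$, the algorithm performs the
following {\em round}.
\begin{enumerate}
\item Let $c=c(Q)$ and $y=c(K_2)$, and let $w_1,\dots,w_m$ be given by
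Proposition \ref{ell}(a) for $Q$. Set
\[
z=\frac{c+y}2,\qquad q_i=\frac{1+s}2\,y+\frac{1-s}2\,w_i,\qquad
p_i=\frac{z+q_i}2\qquad(1\le i\le m).
\]
\item Call the oracle at $p_0=z$ and at $p_1,\dots,p_m$, and set
\[
Q^+=\{x\in Q:\ \la u(p_i),x-p_i\ra\le2\eps,\ \ 0\le i\le m\}.
\]
\item If the points $c,y,w_1,\dots,w_m$ all belong to $Q^+$, add $(z,u(z))$ to the list.
In any case, replace $Q$ by $Q^+$.
\end{enumerate}
When $K_3=\emptyset$, it chooses weights $\theta_j\ge0$ with sum $1$ such that
\begin{equation}\label{cert}
\sum_j\theta_j\la u_j,z_j-x\ra\le3\eps,\quad\forall x\in Q,
\end{equation}
and returns $\bar z=\sum_j\theta_jz_j$.

\begin{theorem}\label{main}
Let $C$ be any compact convex set of dimension $d\ge1$.
\ps\noindent
{\rm (a)} For every $f$ with $C\cap\dom f\ne\emptyset$ and every $\eps$-oracle for $f$,
the algorithm is well defined, stops after finitely many rounds, and returns a point
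$\bar z\in C$ with
\[
f(\bar z)-f^*\le\eps(\log d+8).
\]
If $V=\sup f(C)-f^*$ is finite, the number of oracle calls is at most
\[
\frac{(d+1)(d+2)}2\Bigl(1+100\,d\log\bigl(3+9V/\eps\bigr)\Bigr).
\]
{\rm (b)} There are $d+1$ Lipschitz convex functions $f_i:\Hcal\to\R$ with
$\min f_i(C)=0$ which have a common $\eps$-oracle and satisfy
\[
\frac1{d+1}\sum_if_i(z)\ge\eps\log(d+1),\quad\forall z\in\Hcal.
\]
Consequently, whatever its number of calls, every method has an expected error of at
least $\eps\log(d+1)$ on one of these functions.
\end{theorem}

\proof
(a) Let $x^*$ be a minimizer of $f$ on $C$ and let $G=\{x\in C:f(x)\le f^*+\eps/4\}$.
The proof has three steps.
\ps
(i) {\em The set $G$ is a convex body which is always contained in $Q$.}
Each interior point of $C$ has the form $x+t(x^*-x)$ with $x\in C$ and $t\in{]0,1]}$.
So $f$ is finite on the interior of $C$ by (\ref{key}). It is then bounded above on some
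$d$-dimensional simplex in $C$. By convexity, $G$ contains the image of this simplex
under a homothety of center $x^*$ and small ratio, so $G$ is a convex body.
If $V$ is finite, we have more precisely
\begin{equation}\label{G}
G\supset x^*+\frac{\eps}{\eps+4V}\,(C-x^*).
\end{equation}
Now let $p\in C$ and $x\in G$. Inequality (\ref{key}) at the point $p$, with $t=1/2$, gives
\[
f^*\le f\Bigl(\frac{p+x}2\Bigr)\le f^*+\frac\eps4+\frac12\la u(p),p-x\ra+\eps\log2,
\]
so $\la u(p),x-p\ra\le(1/2+2\log2)\eps<2\eps$.
The points $p_i$ are convex combinations of points of $Q\subset C$,
hence Step 2 never removes a point of $G$.
\ps
(ii) {\em The algorithm is well defined and stops.}
Consider the beginning of a round, and let $x\in K_3$.
Each $z_j$ was the point $p_0$ of an earlier round, so
$\la u_j,z_j-x'\ra\ge-2\eps$ for all $x'\in Q$.
As $\frac45\cdot3-\frac15\cdot2=2$, it follows that
$\frac45x+\frac15Q\subset K_2$. Thus $K_2$ is a convex body, Step 1 makes sense, and
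\begin{equation}\label{pot}
\Psi:=\nu(Q)\,\nu(K_2)\ge5^{-d}\nu(G)^2.
\end{equation}

Suppose that this round is followed by another one. Then the new set $K_2^+$ is a convex
body contained in $K_2\cap Q^+$. We claim that
\begin{equation}\label{alt}
E'(Q)\not\subset Q^+\quad\mbox{or}\quad y\notin{\rm int}\,K_2^+.
\end{equation}
This is clear if no pair is added, because $c$ and the $w_i$ belong to $E'(Q)$.
If a pair is added, consider the affine function $\psi(x)=\la u(z),z-x\ra$.
Since $z-y=c-z$ and $c\in Q^+$, we have $\psi(y)=\la u(z),c-z\ra\le2\eps$,
whereas $\psi\ge2\eps$ on $K_2^+$. If $y$ were interior to $K_2^+$, then $\psi$ would equal
$2\eps$ on the affine hull of $C$. This contradicts $\psi(z)=0$ and proves (\ref{alt}).

Recall that $y\in E'(K_2)$. By (\ref{alt}) and Proposition \ref{ell}(b), one of the two
factors of $\Psi$ is multiplied by at most $e^{-1/50}$, and the other does not increase.
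Initially $\Psi=\nu(C)^2$. If $N$ rounds are performed, (\ref{pot}) therefore gives
\[
N\le1+50\,d\log5+100\log\bigl(\nu(C)/\nu(G)\bigr)<+\infty.
\]
When $V$ is finite, (\ref{G}) gives $\nu(C)/\nu(G)\le(1+4V/\eps)^d$, whence
$N\le1+100\,d\log(3+9V/\eps)$. Each round makes $m+1\le(d+1)(d+2)/2$ calls,
which proves the announced count.

At termination $K_3$ is empty and $Q$ is not. So the list is not empty and
$\max_{x\in Q}\min_j\la u_j,z_j-x\ra<3\eps$. The minimax theorem provides
weights satisfying (\ref{cert}).
\ps
(iii) {\em The estimate of $f(\bar z)$.}
Consider a round in which $(z,u(z))$ is added to the list.
The point $z$ is interior to $C$, so $f(z)$ is finite.
Since $y$ and $w_i$ belong to $Q^+$, so does $q_i$. As $q_i-p_i=p_i-z$, we get
\[
\la u(p_i),p_i-z\ra=\la u(p_i),q_i-p_i\ra\le2\eps.
\]
Apply (\ref{key}) at the point $p_i$, with $z$ in the role of $y$ and $t=1/2$:
\begin{equation}\label{probe}
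f\Bigl(z+\frac{q_i-z}4\Bigr)=f\Bigl(\frac{p_i+z}2\Bigr)\le f(z)+(1+\log2)\eps,
\quad1\le i\le m.
\end{equation}
By (i), $x^*\in Q$. So Proposition \ref{ell}(a) gives convex weights $\alpha_i$ with
$\sum\alpha_iw_i=c+(c-x^*)/(2d)$. Since $(1-s)/2=2ds$,
\[
\sum_i\alpha_iq_i=\frac{1+s}2\,y+\frac{1-s}2\,c+s(c-x^*)=z+s(z-x^*).
\]
Put $\varphi(r)=f(z+r(x^*-z))$. Averaging (\ref{probe}) with the weights $\alpha_i$, we obtain
\[
\varphi(-s/4)\le\varphi(0)+(1+\log2)\eps.
\]
The function $\varphi$ is convex and finite on $[-s/4,1]$. Hence, for $t\in{]0,1]}$,
\[
\frac{\varphi(0)-\varphi(t)}t\le\frac{\varphi(-s/4)-\varphi(0)}{s/4}
\le4(4d+1)(1+\log2)\eps\le34\,d\eps.
\]
Take $t=1/(34d)$, and bound $\varphi(t)$ by (\ref{key}) at the point $z$:
\[
f(z)\le\varphi(t)+\eps\le f^*+(1-t)\la u(z),z-x^*\ra+\eps\log(34d)+\eps.
\]
This holds, with the same $t$, for every pair of the list.
We average with the weights $\theta_j$ and use (\ref{cert}) at $x=x^*$, which gives
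\[
f(\bar z)-f^*\le\eps(\log d+\log34+4)\le\eps(\log d+8).
\]

(b) Let $n=d+1$. Choose a $d$-dimensional simplex in $C$, with vertices $a_1,\dots,a_n$.
Let $\alpha_1,\dots,\alpha_n$ be its barycentric coordinates, extended to $\Hcal$ by
composition with the orthogonal projection onto the affine hull of $C$.
They are continuous affine functions with sum $1$.
Let $\chi(r)=n\max\{0,-r\}$, and let $g(r)=-n$ for $r<0$ and $g(r)=0$ for $r\ge0$. Define
\[
f_i(x)=\eps\,h_n(\alpha_i(x))+\eps\sum_{j\ne i}\chi(\alpha_j(x)),\qquad
u(x)=\eps\sum_{j=1}^ng(\alpha_j(x))\nabla\alpha_j.
\]
For every real $r$ we have $g(r)\in\partial\chi(r)$. We also have
$g(r)\in(\partial h_n)^1(r)$: this is (\ref{hidden}) if $r\ge0$, and $g(r)=h_n'(r)$ if $r<0$.
Adding the corresponding inequalities (\ref{key}) shows that
$u(x)\in(\partial f_i)^\eps(x)$ for all $i$ and all $x$.
Moreover $f_i\ge0=f_i(a_i)$, and by the convexity of $h_n$,
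\[
\frac1n\sum_if_i(z)\ge\frac\eps n\sum_ih_n(\alpha_i(z))\ge\eps\,h_n(1/n)=\eps\log n.
\]
Finally, the output of a method which calls $u$ has the same law for all $f_i$.
The last assertion follows by taking expectations.
\cqfd

Together with the iteration (\ref{proj})--(\ref{enl}), the theorem also settles the
Lipschitz case.

\begin{coro}\label{lip}
Let $L,R>0$ with $\kappa:=LR/\eps\ge1$. Consider all nonempty compact convex sets
$C\subset\R^d$ of diameter at most $R$ and all $L$-Lipschitz convex functions
$f:\R^d\to\R$. The best accuracy which can be guaranteed on this class with an
$\eps$-oracle lies between
\[
\eps\bigl(\log\min\{d,\kappa\}-2\bigr)\quad\mbox{and}\quad
\eps\bigl(\log\min\{d,\kappa\}+8\bigr).
\]
\end{coro}

\proof
In view of Theorem \ref{main}(a), the upper bound follows if we can reach the accuracy
$\eps(\log\kappa+2)$. Let $u\in(\partial f)^\eps(x)$. Taking $t=1/2$ and $y=x+ru$ in
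(\ref{key}) and letting $r\to+\infty$, we see that $\|u\|\le L$.
Run (\ref{proj})--(\ref{enl}) with $\eps_k=\eps$ and $\lambda_k=\eps/L^2$ for
$n=\lceil\kappa^2\rceil$ steps, and let $x^*$ be a minimizer. By (\ref{regret}),
\[
\frac1n\sum_{k=1}^n\la u_k,x_k-x^*\ra\le\frac{\eps\kappa^2}{2n}+\frac\eps2\le\eps.
\]
Then (\ref{avg}) with $t=1/\kappa$ yields
\[
f(\xb_n)\le f(\xb_n+t(x^*-\xb_n))+tLR\le f^*+\eps(\log\kappa+2).
\]

For the lower bound we may assume $\min\{d,\kappa\}>e^2$.
Let $n=\min\{d+1,\lfloor\kappa/\sqrt2\rfloor\}$, so that $n\ge e^{-2}\min\{d,\kappa\}$.
Let $C$ be a regular simplex with $n$ vertices and edges of length $R$.
Its barycentric coordinates $\alpha_i$, extended as above, have gradients of norm at most
$\sqrt2/R$. So the functions $f_i=\eps\,h_n\circ\alpha_i$ are $L$-Lipschitz.
They have minimum $0$ on $C$, and $u=0$ is an $\eps$-oracle for each of them by
(\ref{hidden}). As before, their mean is at least $\eps\log n$ at every point.
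\cqfd

\begin{remark}
{\rm
The output of the algorithm depends on $f$ only through the oracle. Theorem \ref{main}
therefore contains a statement which involves no algorithm.
Take any family of proper lower semicontinuous convex functions whose domains meet $C$
and whose $\eps$-enlarged subdifferentials have a common element at each point of $C$.
Then a single point of $C$ minimizes all of them over $C$ up to $\eps(\log d+8)$,
and the term $\eps\log d$ cannot be reduced.
}
\end{remark}

\begin{remark}
{\rm
We do not determine the optimal additive constant in Theorem \ref{main}.
The lower bound is not exact for $d=1$. On $[0,1]$, the functions $8\eps x^2$ and
$8\eps(x-1)^2$ share the $\eps$-oracle $u(x)=16\eps(x-1/2)$, and their mean is at least
$2\eps$. Nor do we know the optimal power of $d$ in the number of calls.
Only oracle calls are counted here, not the cost of computing the ellipsoids.
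}
\end{remark}

\begin{ex}
{\rm
Let $\Hcal=\R$, $C=[0,1]$ and $f=\eps h_\kappa$, so that $L=\kappa\eps$ and $R=1$.
By (\ref{hidden}), $u=0$ is an $\eps$-oracle. Started at $x_1=0$, the iteration
(\ref{proj})--(\ref{enl}) with $\eps_n=\eps$ does not move, and its error is
$\eps(1+\log\kappa)$. So the bound $\eps(\log\kappa+2)$ obtained for it in the proof of
Corollary \ref{lip} is sharp up to $\eps$, already on the line.
For $f=-\eps\log$, with the same oracle, its error is infinite.
In both cases the algorithm of Theorem \ref{main} has error at most $8\eps$.
}
\end{ex}

\section{Minimization with vanishing tolerances}

We return to a closed convex set $C$, on which $f$ is assumed to attain a finite minimum,
and to the iteration (\ref{proj})--(\ref{enl}). In \cite{LN13} it is assumed that
$\sum\lambda_n=\infty$, $\sum\lambda_n^{4/3}<\infty$, $\eps_n=\lambda_n^{1/3}$ and
that $(\eps_nu_n)$ is bounded. These conditions imply
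\begin{equation}\label{steps}
\sum\lambda_n=\infty,\qquad\sum\lambda_n\eps_n<\infty,\qquad
\sum\lambda_n^2\|u_n\|^2<\infty.
\end{equation}
If the $u_n$ are $\eps_n$-subgradients, (\ref{regret}) and (\ref{steps}) give at once
$f(\xb_n)-f^*=O(1/\sigma_n)$ in any Hilbert space.
With enlargements, the dimension matters again.

\begin{theorem}\label{efb}
{\rm (a)} If $C$ is finite dimensional, every sequence generated by
(\ref{proj})--(\ref{enl}) under (\ref{steps}) satisfies
\[
f(\xb_n)-f^*=O\Bigl(\frac{\log\sigma_n}{\sigma_n}\Bigr).
\]
{\rm (b)} Let $\Hcal=\ell^2$ and let $(\lambda_n)$, $(\eps_n)$ be any sequences of positive
numbers. There are a compact convex set $C$, a function $f$ with $\dom f=C$ and
$0\le f\le1$ on $C$, and a sequence generated by (\ref{proj})--(\ref{enl}) with
$\|u_n\|\le2^{-n}$, such that $(x_n)$ converges in norm to the unique minimizer of $f$, while
\[
f^*=0\quad\mbox{and}\quad f(\xb_n)=1\ \mbox{ for all } n.
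\]
\end{theorem}

\proof
(a) Let $x^*$ be any minimizer. With $x=x_k$ and $y=x^*$, the left-hand side of (\ref{key})
is at least $f^*$. Dividing by $1-t$ and letting $t\to1$, we get
$\la u_k,x_k-x^*\ra\ge-\eps_k$. It then follows from (\ref{regret}) and (\ref{steps}) that
$(x_n)$ is bounded and that
\begin{equation}\label{bdd}
\sup_n\ \sum_{k=1}^n\lambda_k\la u_k,x_k-x^*\ra<+\infty.
\end{equation}
By (\ref{avg}) with $t=1/\sigma_n$, we obtain
$\limsup_nf(\xb_n+(x^*-\xb_n)/\sigma_n)\le f^*$.
By lower semicontinuity, every cluster point of $(\xb_n)$ is a minimizer.

From now on, let $x^*$ be such a cluster point. It lies in the affine hull of the
iterates, which is closed because it is finite dimensional. Thus
$x^*=\sum_{k=1}^m\beta_kx_k$ for some $m$ and some real numbers $\beta_k$ with sum $1$.
Put $\beta_k=0$ for $k>m$, and choose $\tau>0$ so small that
$\lambda_k':=\lambda_k-\tau\beta_k>0$ for all $k$.
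For $n\ge m$ we have $\sum_{k=1}^n\lambda_k'=\sigma_n-\tau>0$ and
\[
\xb_n=\hat x+t(x^*-\hat x),\qquad\mbox{where}\quad
\hat x=\frac1{\sigma_n-\tau}\sum_{k=1}^n\lambda_k'x_k,\quad t=\frac\tau{\sigma_n}.
\]
Hence (\ref{avg}) gives
\[
f(\xb_n)-f^*\le\frac1{\sigma_n}\sum_{k=1}^n\lambda_k'\la u_k,x_k-x^*\ra
+\frac{\log(\sigma_n/\tau)}{\sigma_n-\tau}\sum_{k=1}^n\lambda_k'\eps_k.
\]
Since $\lambda_k'=\lambda_k$ for $k>m$, both sums are bounded above by (\ref{bdd}) and
(\ref{steps}).
\ps
(b) We write $x=(x^k)_{k\ge1}$ and denote by $(e_k)$ the canonical basis. Let
$\delta_k=\min\{1,\eps_1,\dots,\eps_k\}$ and $r_k=2^{-k}\min\{1,\lambda_k\}$. Define
\[
C=\prod_{k\ge1}[0,r_k],\qquad
f(x)=\sup_{k\ge1}\Bigl(1-(x^k/r_k)^{\delta_k}\Bigr)\ \mbox{ for } x\in C,
\]
and $f=+\infty$ outside $C$. The set $C$ is compact, and $f$ is convex and lower
semicontinuous with values in $[0,1]$ on $C$. It vanishes only at $x^*=(r_k)$. Put
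\[
x_n=\sum_{k<n}r_ke_k,\qquad u_n=-\frac{r_n}{\lambda_n}\,e_n.
\]
Then (\ref{proj}) holds, $\|u_n\|\le2^{-n}$ and $x_n\to x^*$.
Each $\xb_n$ has a zero coordinate, so $f(\xb_n)=1$.

It remains to check (\ref{enl}). Let $y\in C$, $t\in{]0,1]}$ and $w=x_n+t(y-x_n)$.
For $k<n$ we have $w^k\ge y^k$. For $k\ge n$ we have $w^k=ty^k$, so that, with
$\rho=y^k/r_k\in[0,1]$,
\[
1-(t\rho)^{\delta_k}\le(1-\rho^{\delta_k})+(1-t^{\delta_k})
\le(1-\rho^{\delta_k})+\eps_n\log(1/t).
\]
Therefore $f(w)\le f(y)+\eps_n\log(1/t)$. As $\la u_n,x_n-y\ra=r_ny^n/\lambda_n\ge0$,
inequality (\ref{key}) holds for $y\in C$. It is trivial for $y\notin C$,
and Proposition \ref{log} gives (\ref{enl}).
\cqfd

\begin{remark}
{\rm
In (b) we have $C=\dom f$, the sequence $(u_n)$ is bounded, and $0$ belongs both to
$\partial f(x^*)$ and to the normal cone to $C$ at $x^*$.
So, for the step sizes of \cite{LN13}, the example meets all the hypotheses of
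\cite[Theorem 3.1]{LN13}. The conclusion of that theorem cannot be strengthened to
the convergence of the values.
}
\end{remark}

The domain hypothesis of \cite{LN13} reads, for the problem (\ref{pb}),
\begin{equation}\label{domain}
C\subset\bigcap_{\eps>0}\D((\partial f)^\eps).
\end{equation}
It does not force $f$ to be finite on all of $C$.
If $C$ is compact and finite dimensional, it suffices for producing a minimizing
sequence: apply Theorem \ref{main}(a) with $\eps\to0$.
Our last result shows that compactness alone is not enough, whatever the method.

We now let a method choose successively points $z_n\in C$ and tolerances $\eps_n>0$,
as functions of the previous answers and possibly of a random seed.
It receives each time an element of $(\partial f)^{\eps_n}(z_n)$.
Its outputs are counted among the $z_n$.

\begin{theorem}\label{nomethod}
There is a compact convex subset $C$ of a separable Hilbert space with the following
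property. For every method, there are a function $f$ satisfying (\ref{domain}) and
$\min f(C)=0$, and a choice of the answers, for which almost surely
\[
f(z_n)=+\infty\quad\mbox{for all } n.
\]
\end{theorem}

\proof
Let $n_k=2\cdot3^{2^k}$, and let $\Hcal$ be the Hilbert sum of the spaces $\R^{n_k}$,
$k\ge1$, with coordinates $x^{k,i}$. The set
\[
C=\Bigl\{x\in\Hcal:\ x^{k,i}\ge0,\ \ \sum_{i=1}^{n_k}x^{k,i}=2^{-k}\ \mbox{ for all } k\Bigr\}
\]
is convex and compact. Let $\omega=(\omega_k)$ be a sequence of independent random indices,
with $\omega_k$ uniform in $\{1,\dots,n_k\}$. Define
\[
f_\omega=\sum_{k\ge1}f_{\omega,k},\qquad
f_{\omega,k}(x)=2^{-k}h_{n_k}\bigl(2^kx^{k,\omega_k}\bigr).
\]
This function is convex, lower semicontinuous and nonnegative. It vanishes at the point
of $C$ with $x^{k,\omega_k}=2^{-k}$ for all $k$.

Given $x\in C$ and $\eps>0$, let $K\ge1$ be the least integer with $2^{-K}\le\eps$.
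We answer with the subgradient $u$ of least norm of $\sum_{k\le K}f_{\omega,k}$ at $x$.
This partial sum satisfies (\ref{key}) with the vector $u$ and tolerance $0$.
By (\ref{hidden}), each $f_{\omega,k}$ with $k>K$ satisfies (\ref{key}) with the vector $0$
and tolerance $2^{-k}$. Summing, we get $u\in(\partial f_\omega)^\eps(x)$.
In particular, (\ref{domain}) holds.

Fix $x\in C$. For each $k$, at least half of the indices $i$ satisfy
$2^kx^{k,i}\le2/n_k$. So the independent events
\[
f_{\omega,k}(x)\ge2^{-k}\log(n_k/2)=\log3
\]
have probability at least $1/2$. By the Borel-Cantelli lemma, $f_\omega(x)=+\infty$ for
almost every $\omega$.

Now fix the seed of the method. The answer to a given call depends only on
$\omega_1,\dots,\omega_K$, so it takes finitely many values as $\omega$ varies.
By induction, each pair $(z_n,\eps_n)$ takes finitely many values.
Hence all the $z_n$ lie in a countable set which does not depend on $\omega$,
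and for almost every $\omega$ the function $f_\omega$ is infinite on this set.
By Fubini's theorem, there is an $\omega$ such that $f_\omega(z_n)=+\infty$ for all $n$,
for almost every seed.
\cqfd

\end{document}
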